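# Detecting Discrimination Without Measuring It: The Sample Complexity of the Fairness Map

Claude

*Autonomous unpublished manuscript*

## Abstract

Audits of hiring, lending and admissions compare people who share a profile, and in realistic data most profiles are seen only a few times. Causal Fairness Analysis (Plečko and Bareinboim, 2022) separates the task of detecting discrimination from that of quantifying it, and solves the first through the second. We ask whether detection is cheaper, and how its cost depends on which criterion of the Fairness Map serves as the null hypothesis.

For $k$ confounder profiles and a mediator with $\ell$ levels, we determine this cost up to constants, from the structural criteria to the $x$-specific ones. Quantifying an effect to a fixed accuracy takes $k/\log k$ samples. Testing the structural direct or indirect criterion takes $k^{6/7}$. Testing the unit-level indirect criterion, known as the sharp null of no mediation, takes $k^{(4\ell+6)/(4\ell+7)}$, which is $k^{14/15}$ for a binary mediator. This criterion is no cheaper than the $z$-specific one, although it imposes $\ell-1$ constraints per profile instead of one. The reason is a new degree bound for nonnegative polynomials. When the mediator is unrestricted, the saving survives for direct effects and disappears for indirect ones.

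## 1 Introduction

Institutions that decide who is hired, admitted or given credit are increasingly asked to account for their decisions with data. The evidence is comparative: an applicant is set against others of the same age, neighborhood and schooling. Each added attribute makes the comparison more convincing and the comparators harder to find. The number of profiles can easily exceed the number of records, and it is then unclear what an audit can establish.

Plečko and Bareinboim (2022), henceforth PB, give a causal language for such audits. They split a disparity into direct, indirect and spurious parts, and relate these to the doctrines of disparate treatment and disparate impact. Their Fairness Map orders the criteria for each mechanism by *power*, meaning logical implication. They also distinguish *bias detection*, which tests whether a mechanism is active, from *bias quantification*, which measures its effect. Their Fairness Cookbook performs detection by checking whether a confidence interval for an average effect contains zero.

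### Current knowledge & open questions

The cost of quantification is understood. With $k$ profiles, estimating an average effect to a fixed accuracy takes order $k/\log k$ samples (Zeng et al., 2024; Tan and Syrgkanis, 2026). A powerful criterion, however, says much more than that an average is zero, and a test may exploit this. For example, the absence of a direct effect implies a conditional independence, which can be tested with $k^{6/7}$ samples (Canonne et al., 2018).

Indirect effects are different. Suppose that a college has two departments and draws applicants from many school districts. In some districts, women and men choose departments in the same way. In the others, both departments apply the same standard. No applicant's outcome is then changed by the influence of gender on department choice. Yet no conditional independence need hold across the population, and the auditor does not know which districts are of which kind. To our knowledge, the cost of testing such a hypothesis has not been studied. Nor has it been asked which arrows of the Fairness Map turn logical power into statistical power.

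### 1.1 Contributions

Sec. 2 states the problem, Sec. 3 solves it, and Sec. 4 turns to disparate impact. Proofs are in Appendix A.

1. We construct the *Detection Map* (Thm. 3). It assigns to each criterion a degree $D\in\{1,2,\ell+1,\ell+2,\infty\}$, which determines the sample complexity jointly in $k$ and the effect size.
2. We attain these rates with confidence intervals that are valid whether or not the criterion holds, and that shrink when it does (Prop. 6).
3. We prove that a nonzero, nonnegative polynomial vanishing on the sharp null of no mediation has degree at least $2\ell+4$ (Thm. 9). This is the main technical result.
4. We extend the map to business necessity (Thm. 10). We also show that, with unrestricted mediators, detecting indirect discrimination is as hard as measuring it (Thm. 11).

## 2 Foundations

### 2.1 The Standard Fairness Model & the Fairness Map

Let $X\in\{x_0,x_1\}$ be the protected attribute and $Y\in\{0,1\}$ the outcome, with $y$ denoting $Y=1$. The confounder $Z$ is a single variable with $k$ values, called *strata*. The mediator $W$ has $\ell\ge2$ values. It may be a cluster of variables with any diagram among them, in which case $\ell$ counts joint values.

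**Definition 1 (Model class).** $\Omega(k,\ell,\eta)$ is the class of structural causal models (SCMs)
$$(X,Z)\gets f_0(U_0),\qquad W\gets f_W(X,Z,U_W),\qquad Y\gets f_Y(X,Z,W,U_Y),$$
with $U_0,U_W,U_Y$ independent, such that $P(x,w\mid z)\ge\eta$ whenever $P(z)>0$.

In words, this is PB's Standard Fairness Model with positivity. The stratum probabilities are arbitrary and unknown.

For an event $E$, the total, direct and indirect effects are
$$\begin{aligned}
E\text{-TE}&=P(y_{x_1}\mid E)-P(y_{x_0}\mid E),\\
E\text{-DE}&=P(y_{x_1,W_{x_0}}\mid E)-P(y_{x_0}\mid E),\\
E\text{-IE}&=P(y_{x_1,W_{x_0}}\mid E)-P(y_{x_1}\mid E).
\end{aligned}$$
A model is *$z$-IE-fair* if the indirect effect vanishes for every event $Z=z$. The other criteria are defined in the same way, using the events $X=x$, the events $v'=(x,z,w)$, or single units $u$. A model is *$x$-SE-fair* if $P(y_x\mid x_0)=P(y_x\mid x_1)$ for both $x$.

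The structural criteria concern the diagram. Str-DE-fair means that there is no arrow $X\to Y$. Str-IE-fair means that there is no directed path from $X$ to $Y$ through a mediator. Str-TE-fair means both, and Str-SE-fair means that there is no open back-door path. The Fairness Map gives
$$\text{structural}\implies u\implies v'\implies z\implies x \tag{1}$$
for the total, direct and indirect effects. For the spurious effect it has only the two ends of this chain.

We measure the size of an effect in the group $x_0$. Let $\mu_{\rm TE},\mu_{\rm DE},\mu_{\rm IE}$ be the effects for $E=\{X=x_0\}$, and let $\mu_{\rm SE}=P(y_{x_1}\mid x_0)-P(y\mid x_1)$. The observed disparity equals $\mu_{\rm DE}-\mu_{\rm IE}-\mu_{\rm SE}$ (Zhang and Bareinboim, 2018). Write
$$q_x(w\mid z)=P(w\mid x,z),\qquad m_x(z,w)=P(y\mid x,z,w),\qquad \bar m_x(z)=P(y\mid x,z),$$
with subscripts $0,1$ for $x_0,x_1$. By PB's identification formulas, each measure has the form $\mu=\sum_zP(z\mid x_0)g(z)$, where
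$$\begin{aligned}
g_{\rm TE}&=\bar m_1-\bar m_0,& g_{\rm DE}&=\textstyle\sum_wq_0m_1-\bar m_0,\\
g_{\rm IE}&=\textstyle\sum_w(q_0-q_1)m_1,& g_{\rm SE}&=\bar m_1-P(y\mid x_1).
\end{aligned}$$
The first three functions are the $z$-specific effects.

### 2.2 The detection problem

**Definition 2 (Detection complexity).** Let $Q$ be a criterion and $\mu$ the measure for the same mechanism. Then $n_Q(k,\varepsilon)$ is the least $n$ for which some test, based on $n$ independent records $(X,Z,W,Y)$, has both of the following properties on $\Omega(k,\ell,\eta)$:

- it rejects with probability at most $1/4$ in every $Q$-fair model;
- it rejects with probability at least $3/4$ whenever $|\mu|\ge\varepsilon$.

In words, the audit must rarely accuse a fair institution and rarely miss an effect of size $\varepsilon$. The alternative is the same all along (1), so a more powerful criterion is never more expensive.

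## 3 The Detection Map

### 3.1 Solving the detection problem

For an integer $D\ge1$, define
$$r_D=\min\Big\{k^{\frac{4D-2}{4D-1}}\,\varepsilon^{-\frac{4D}{4D-1}},\ \ k^{\frac{4D-1}{4D}}\,\varepsilon^{-1}\Big\},\qquad r_\infty=\frac{k}{\varepsilon\log k},$$
and put $R_D(k,\varepsilon)=\varepsilon^{-2}+r_D$.

**Theorem 3 (Detection Map).** For every $\ell\ge2$ there are $\eta_0,\varepsilon_0>0$ such that, for $\eta\le\eta_0$, $\varepsilon\le\varepsilon_0$ and $k\ge2$,
$$n_Q(k,\varepsilon)\asymp R_D(k,\varepsilon).$$
The implied constants depend only on $\ell$ and $\eta$, and $D$ is given by the following table.

| Criterion | Total | Spurious | Direct | Indirect |
|---|---|---|---|---|
| $x$-specific | $\infty$ | $\infty$ | $\infty$ | $\infty$ |
| $z$-specific | $2$ | – | $\ell+1$ | $\ell+2$ |
| $v'$-specific | $2$ | – | $2$ | $\ell+2$ |
| unit-level | $2$ | – | $2$ | $\ell+2$ |
| structural | $2$ | $1$ | $2$ | $2$ |

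In words, every criterion below the top row can be tested with polynomially fewer samples than quantification needs. For a binary mediator and fixed $\varepsilon$, the finite degrees give $k^{2/3}$, $k^{6/7}$, $k^{10/11}$ and $k^{14/15}$.

The direct and indirect columns behave differently. For direct effects, moving from strata to units lowers the exponent, and moving from units to the diagram does not. For indirect effects the opposite holds.

**Corollary 4 (Direction of the effect).** For each of the four measures, deciding between $\mu\ge\varepsilon$ and $\mu\le-\varepsilon$ takes order $R_\infty(k,\varepsilon)$ samples.

Thus, when $R_D\ll n\ll R_\infty$, an audit can reliably detect discrimination, but no audit can reliably say which group it harms on average.

### 3.2 Upper bounds: matched panels

The degree counts the people from one stratum who are needed for an unbiased comparison.

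**Definition 5 (Panel).** A *panel of size $D$* for a function $h(z)$ consists of events $E_1,\dots,E_D$ about $(X,W)$, called seats, and a score $\zeta\in[-1,1]$ computed from $D$ records. We require $P(E_i\mid z)\ge\eta$. We also require $\mathbb E\zeta=h(z)$ when the records are drawn independently from $P(\cdot\mid z,E_i)$.

**Example (College admissions).** Take one woman ($x_0$) from a district and, for each of the $\ell$ departments, one man ($x_1$) from that district who applied there. Let $Y^*$ be the outcome of the man who chose the woman's department. Then $\mathbb EY^*=\sum_wq_0m_1$.

Subtracting the woman's outcome gives a panel of size $\ell+1$ for $g_{\rm DE}$. Subtracting instead the outcome of one further man, with any department, gives a panel of size $\ell+2$ for $g_{\rm IE}$. One man and one woman form a panel of size $2$ for $g_{\rm TE}$. $\square$

Call a fixed finite list of functions $h_1,\dots,h_J$ *witnesses* for $g$ if $|g|\le\sum_j|h_j|$ in every model. Often $g$ is its own witness.

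**Algorithm 1 (Panel audit).** The inputs are a panel for $g$, of any fixed size, and witnesses with panels of size $D$.

1. For each seat, take a fresh sample of $\mathrm{Poisson}(n)$ records. In each stratum, queue the records that fit the seat. The $i$-th records of the queues form the $i$-th panel, until some queue runs out.
2. Let $\bar\zeta_z$ be the mean score of the panels for $g$ in stratum $z$, or $0$ if there are none. Let $A_z$ be the count of $z$ in a fresh $\mathrm{Poisson}(n)$ sample from the group $x_0$. Put $S=n^{-1}\sum_zA_z\bar\zeta_z$.
3. For each witness and each stratum with at least two panels, multiply the first two scores. Let $T$ be the sum of these products.
4. Report the interval $[S-H,S+H]$, where
$$H=C\Big[\frac1{\sqrt n}+\frac kn\Big(\frac{|T|+\sqrt{\min(n,k)}}{k}\Big)^{1/(2D)}\Big].$$
Accept fairness exactly when the interval lies inside $(-\varepsilon,\varepsilon)$.

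**Proposition 6 (Validity and length).** For every $\delta>0$ there is a constant $C$ such that the interval covers $\mu$ with probability at least $1-\delta$ in every model. If all witnesses vanish, then with probability at least $1-\delta$,
$$H\lesssim n^{-1/2}+\rho_D(n),\qquad\text{where}\quad \rho_D(n)=\frac kn\Big(\frac{\min(n,k)}{k^2}\Big)^{1/(4D)}.$$

In words, $S$ misses the strata that have no panel, and $T$ uses the strata with two panels to bound what was missed. A fair institution can therefore demonstrate that $|\mu|<\varepsilon$ from order $R_D$ records, to a reader who does not assume that it is fair.

### 3.3 Lower bounds: nonnegative polynomials

A *table* lists the masses of the $4\ell$ records $(x,w,Y)$ in one stratum. We use the following coordinates:

- $a_w$ and $b_w$ are the masses of $(x_0,w)$ and $(x_1,w)$;
- $d_w$ and $c_w$ are the masses of $(x_0,w,y)$ and $(x_1,w,y)$.

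**Definition 7 (Certificate).** Let $\mathcal V\subset\mathcal U$, with $\mathcal U$ open in a real vector space. A *certificate* for $(\mathcal U,\mathcal V)$ is a nonzero polynomial that is nonnegative on $\mathcal U$ and vanishes on $\mathcal V$.

In words, a certificate is evidence that cannot cancel between strata. Its degree is the number of records from one stratum needed to estimate it.

**Proposition 8 (From degree to samples).** Let $\mathcal U$ consist of the positive tables in a linear space of tables. Let $\mathcal V\subset\mathcal U$ be a cone containing the all-ones table $\mathbf 1$. Let $f$ be a function on $\mathcal U$ that is homogeneous of degree one, vanishes on $\mathcal V$, and is not a polynomial.

Suppose that every certificate has degree at least $2D$. Then, for large $k$ and small $\varepsilon,\eta$, order $r_D$ samples are needed to distinguish distributions whose tables $\lambda_z$ all lie in $\mathcal V$ from those with $|\sum_zf(\lambda_z)|\ge\varepsilon P(x_0)$.

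For the $z$-specific direct criterion, $\mathcal V$ is a hypersurface and the degree is easy to find. The unit-level indirect criterion is harder. Consider tables in which $m_1(z,W)$ has the same distribution in both groups. This means that, for some $\kappa\in\mathbb R$,
$$\sum_{w:\ c_w/b_w=m}(a_w-\kappa b_w)=0\qquad\text{for every } m. \tag{2}$$
Such tables can be generated by $u$-IE-fair models. They form a union of pieces of codimension $\ell-1$, one for each partition of the mediator levels. One might expect so small a set to have a cheaper certificate than the hypersurface $g_{\rm IE}=0$ that contains it. It does not.

**Theorem 9 (Degree of the sharp null).** Let $\ell\ge2$ and $\mathcal U=\{(a,b,c):a_w>0,\ 0<c_w<b_w\}$. Let $\mathcal V\subset\mathcal U$ be defined by (2). The least degree of a certificate is $2\ell+4$.

**Remark (The two nulls of Miles, 2023).** Miles's *sharp null* requires $Y_{x,W_{x_0}}(u)=Y_{x,W_{x_1}}(u)$ for both values of $x$. Our hard instances satisfy this, so it also has degree $\ell+2$. His *sharper null* requires each unit to have either $W_{x_0}=W_{x_1}$ or an outcome that ignores $W$. It has degree $4$ for every $\ell$ (Appendix A.7).

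### 3.4 Relations with the literature

**Distribution testing.** The exponent $2/3$ is that of closeness testing (Batu et al., 2013; Chan et al., 2014). The term $r_2$ was found by Canonne et al. (2018) for testing conditional independence against alternatives that are far in $L_1$. Our entries with $D\le2$ adapt these results to average effects, where $\varepsilon^{-2}$ replaces their term $\sqrt k/\varepsilon^2$.

We borrow three devices from Canonne et al.: estimating a squared polynomial in each stratum, matching lower moments, and hiding the signal among heavier strata. For the last, see also Diakonikolas and Kane (2016). The criteria of degree $\ell+1$ and $\ell+2$ are not conditional independences, and their results do not cover them.

**Estimation.** The rate in the top row is due to Zeng et al. (2024) and Tan and Syrgkanis (2026), and we use the latter's upper bound. We give our own lower-bound construction because we need null models that are exactly fair, and in Thm. 11 even structurally fair. It follows the moment-matching method of Wu and Yang (2019). The link between testing and adaptive confidence intervals is classical (Cai and Low, 2004).

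## 4 Disparate Impact: Business Necessity and Rich Mediators

A court may allow one mediator and forbid another. Let $W=(W_1,W_2)$ consist of two variables with $\ell_1,\ell_2\ge2$ levels and independent exogenous terms. Suppose that $W_1$ precedes $W_2$ and falls under business necessity. The forbidden effect, along $X\to W_2\to Y$, is
$$P(y_{x_1,W_{x_0}}\mid E)-P(y_{x_1,(W_1)_{x_0}}\mid E).$$
Its structural criterion is the absence of that path.

**Theorem 10 (Business necessity).** The conclusion of Thm. 3 holds for this effect. The structural, unit-level, $z$-specific and $x$-specific criteria have degrees
$$2,\qquad \ell_2+2,\qquad \ell_1\ell_2+\ell_1+1,\qquad \infty.$$

Here each of the three steps has a polynomial price. For binary mediators the four costs are $k^{6/7}$, $k^{14/15}$, $k^{26/27}$ and $k/\log k$.

The degree $\ell+2$ suggests that the saving for indirect effects disappears for a mediator such as a job title, which has very many levels. To confirm this, let $\Omega^*(K,\eta)$ allow all alphabet sizes with $k\ell\le K$, and assume only that $\eta\le P(x_1\mid z,w)\le1-\eta$. Both $Z$ and $W$ may now be clusters. The auditor sees their joint values as labels, without knowing how a label divides into causal variables.

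**Theorem 11 (Unrestricted clusters).** Over $\Omega^*(K,\eta)$, for $K\ge2$ and small $\eta,\varepsilon$:

1. detection takes order $R_2(K,\varepsilon)$ samples for Str-DE and $u$-DE;
2. detection takes order $R_\infty(K,\varepsilon)$ samples for Str-IE, $u$-IE and Str-SE.

The lower bound for $u$-IE holds even when $X$ is randomized and $W$ is a single variable.

In words, testing for disparate treatment remains polynomially cheaper than measuring it. For the indirect and spurious channels of disparate impact, each tested on its own, estimation is already an optimal way to test.

## 5 Conclusions

We determined which implications of the Fairness Map reduce the data that an audit needs. The cost is governed by the size of the smallest unbiased comparison that can witness an effect. For the sharp null of no mediation, that comparison needs $\ell+2$ people with the same profile.

The results are worst-case rates for discrete data. We have not optimized constants, and the savings are modest when $\ell$ is large. Thm. 3 keeps $\ell$ fixed and uses positivity of every mediator level. The transition between Thm. 3 and Thm. 11, as $\ell$ grows with $k$, remains open.

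## Appendix A. Proofs

Constants $c,C$ may change from line to line. They depend only on $\ell$, $\eta$ and fixed error probabilities. Direct calculation gives
$$\rho_D(r_D)=\varepsilon,\qquad \rho_D(sn)\le s^{-3/4}\rho_D(n)\quad\text{for } s\ge1. \tag{3}$$

### A.1 Proof of Prop. 6

Put $t_z=nP(z)$. The queue lengths in stratum $z$ are independent Poisson variables with means in $[\eta t_z,t_z]$. Let $M_z$ be their minimum for the panel under consideration. Given the lengths, the scores are independent and unbiased. Different strata are independent.

*Variance of $S$.* A Poisson variable $B$ satisfies $\mathbb E[1/(B+1)]\le1/\mathbb EB$. Hence
$$\mathbb E(\bar\zeta_z-g(z))^2\le\mathbb E\frac2{M_z+1}\le\frac C{t_z}.$$
Since $\mathbb EA_z\le t_z/\eta$, we get
$$\operatorname{Var}(A_z\bar\zeta_z)\le\mathbb EA_z+C(\mathbb EA_z)^2/t_z\le C\,\mathbb EA_z.$$
Therefore $\operatorname{Var}S\le C/n$.

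*Bias of $S$.* We have $\mathbb E\bar\zeta_z=g(z)P(M_z\ge1)$ and $P(M_z=0)\le Ce^{-\eta t_z}$. Thus
$$|\mathbb ES-\mu|\le\frac Cn\sum_{j,z}\min(t_z,1)\,|h_j(z)|.$$

*The statistic $T$.* For a witness panel, $c\min(t_z,1)^{2D}\le P(M_z\ge2)\le\min(t_z,1)$. It follows that
$$\mathbb ET\ge c\sum_{j,z}\min(t_z,1)^{2D}h_j(z)^2,\qquad \operatorname{Var}T\le C\min(n,k).$$
Since $|h_j|^{2D}\le h_j^2$, Hölder's inequality gives
$$|\mathbb ES-\mu|\le C\,\frac kn\Big(\frac{\mathbb ET}k\Big)^{1/(2D)}. \tag{4}$$
Chebyshev's inequality for $S$ and $T$ now proves coverage. If the witnesses vanish, then $\mathbb ET=0$, and Chebyshev's inequality gives the bound on $H$. $\blacksquare$

### A.2 Upper bounds in Thm. 3

With probability $0.99$, a total of $Cn$ records supplies all the Poisson samples. By (3) and Prop. 6, Algorithm 1 succeeds with $n=CR_D$ whenever the null makes the witnesses vanish. By (1), the following cases suffice.

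*$z$-TE, $z$-DE and $z$-IE.* Use the panels of the example, with $g$ as its own witness.

*$v'$-DE.* At $v'=(x_0,z,w)$, the criterion gives $m_1(z,w)=m_0(z,w)$. Also $\mu_{\rm DE}=\sum_{z,w}P(z,w\mid x_0)(m_1-m_0)$. Apply the total-effect test with the pairs $(z,w)$ as strata. This needs only $P(x\mid z,w)\ge\eta$.

*Str-IE.* Partition the levels of $W$ by the values of those mediators that are parents of $Y$. Under the null, none of them is a descendant of $X$. So, for every block $B$ and all $w,w'\in B$, the functions
$$q_0(B\mid z)-q_1(B\mid z)\qquad\text{and}\qquad m_1(z,w)-m_1(z,w')$$
vanish. They have panels of size $2$. For any partition they are witnesses, because with representatives $w_B\in B$,
$$g_{\rm IE}=\sum_Bm_1(w_B)(q_0-q_1)(B)+\sum_B\sum_{w\in B}(q_0-q_1)(w)\,[m_1(w)-m_1(w_B)].$$
Compute an interval for each of the finitely many partitions, with $\delta$ small. Accept if one of them lies inside $(-\varepsilon,\varepsilon)$.

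*Str-SE.* As $Z$ is a single variable, the null implies $Y\perp Z\mid X$ or $X\perp Z$. We build one interval for each case, and accept if either lies inside $(-\varepsilon,\varepsilon)$.

In the first case $g_{\rm SE}=0$. Use the single seat $\{X=x_1\}$, and subtract from its outcome the outcome of a fresh record from the whole group $x_1$. These extra records need no match on $z$, so A.1 applies with $D=1$.

For the second case, write $\mu_{\rm SE}=n^{-1}\sum_z(\alpha_z-\beta_z)\bar m_1(z)$, where $\alpha_z=nP(z\mid x_0)$ and $\beta_z=nP(z\mid x_1)$. Take $S=n^{-1}\sum_z(A_z-A'_z)\bar\zeta_z$. Here $A'_z\sim\mathrm{Poisson}(\beta_z)$ is a fresh count, and $\bar\zeta_z$ averages the outcomes in the queue $\{X=x_1\}$. As before $\operatorname{Var}S\le C/n$. Since $\alpha_z,\beta_z\le t_z/\eta$, the mean value theorem gives
$$n|\mathbb ES-\mu_{\rm SE}|\le\sum_z|\alpha_z-\beta_z|e^{-\eta t_z}\le\eta^{-2}\sum_z\big|e^{-\eta^2\alpha_z}-e^{-\eta^2\beta_z}\big|.$$
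Draw a $\mathrm{Poisson}(\eta^2n)$ sample from each group, and let $I_z$ be the difference of the indicators that they miss $z$. With an independent copy $I'_z$, put $T=\sum_zI_zI'_z$. Then $\mathbb ET=\sum_z(e^{-\eta^2\alpha_z}-e^{-\eta^2\beta_z})^2$ and $\operatorname{Var}T\le\min(n,k)$. Cauchy–Schwarz gives (4) with $D=1$, and $\mathbb ET=0$ when $X\perp Z$.

*Top row.* We use the following result of Tan and Syrgkanis (2026, Sec. 6.2). Consider a binary treatment and outcome, a covariate $V$ with $d$ values, and propensities in $[\eta,1-\eta]$. For $d\lesssim n\log n$, the adjusted average treatment effect can be estimated with mean squared error $O(n^{-1}+d^2/(n\log n)^2)$.

For the outcome $Y\mathbb 1(X=x_1)$, that effect equals $P(x_0)\theta(V)+P(x_1,y)$, where $\theta(V)=\sum_vP(v\mid x_0)P(y\mid x_1,v)$. Each of our four measures is a difference of two of $\theta(Z,W)$, $\theta(Z)$, $P(y\mid x_0)$ and $P(y\mid x_1)$. So $CR_\infty$ samples estimate it to within $\varepsilon/3$ with probability at least $3/4$. This also gives the upper bound in Cor. 4. $\blacksquare$

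### A.3 Proof of Thm. 9

We use a standard fact.

**Fact.** Let $N$ be an irreducible real polynomial with a zero in an open set $\mathcal U$ at which $\nabla N\ne0$. If $p\ge0$ on $\mathcal U$ and $p=0$ on $\mathcal U\cap\{N=0\}$, then $N^2$ divides $p$.

Indeed, the common zeros of coprime polynomials cannot contain a piece of a hypersurface, so $N$ divides $p$. Since $N$ changes sign across that piece, $p/N$ vanishes there too, and the argument repeats.

The square of
$$\Big(\prod_wb_w\Big)\Big[\Big(\sum_wb_w\Big)\sum_w\frac{a_wc_w}{b_w}-\Big(\sum_wa_w\Big)\sum_wc_w\Big]$$
is a certificate of degree $2\ell+4$. It remains to prove the lower bound.

*Removing the condition $a>0$.* Let $\mathcal U_\ell=\{a\in\mathbb R^\ell,\ 0<c_w<b_w\}$, and let $\mathcal V_\ell\subset\mathcal U_\ell$ be defined by (2). Given a certificate $p$ for $(\mathcal U,\mathcal V)$, expand $p(b+sa,b,c)$ in powers of $s$ and take the first nonzero coefficient.

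For small $s>0$ we have $b+sa>0$, and the substitution preserves (2). So this coefficient is a certificate for $(\mathcal U_\ell,\mathcal V_\ell)$, of no larger degree. Call such a polynomial an *$\ell$-certificate*. We show by induction that every $\ell$-certificate has degree at least $2\ell+4$.

*Base case.* Within $\mathcal U_2$, the set $\mathcal V_2$ contains the zeros of $a_1b_2-a_2b_1$ and of $c_1b_2-c_2b_1$. By the Fact, a $2$-certificate is divisible by both squares. Its degree is therefore at least $8$.

*Inductive step.* Let $\ell\ge3$ and let $p$ be an $\ell$-certificate. Write $\xi$ for the coordinates of the first $\ell-1$ levels, and $(\alpha,\beta,\gamma)=(a_\ell,b_\ell,c_\ell)$. For $i<\ell$, let $e_i$ be the unit vector in the direction of $a_i$.

Let $p_*$ be the nonzero part of $p$ of lowest degree $j$ in $(\beta,\gamma)$. Then
$$p_*(\xi;\alpha,\beta,\gamma)=\lim_{s\downarrow0}s^{-j}p(\xi;\alpha,s\beta,s\gamma)$$
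locally uniformly, so $p_*\ge0$ on $\mathcal U_\ell$. For $\xi\in\mathcal V_{\ell-1}$, $\alpha\in\mathbb R$, $0<\gamma<\beta$ and $i<\ell$, we claim that
$$p_*(\xi;0,\beta,\gamma)=0, \tag{5}$$
$$p_*(\xi-\alpha e_i;\alpha,b_i,c_i)=0. \tag{6}$$
To see this, let $\kappa$ be the constant of $\xi$ in (2). For all $s>0$, the points
$$(\xi;\ \kappa s\beta,\ s\beta,\ s\gamma)\qquad\text{and}\qquad(\xi-\alpha e_i;\ \alpha+\kappa sb_i,\ sb_i,\ sc_i)$$
lie in $\mathcal V_\ell$. The first adds a balanced level. The second moves an imbalance $\alpha$ between two levels with the same outcome probability. Letting $s\downarrow0$ gives (5) and (6). There are now three cases.

**Case 1: $j\le1$.** As a function of $(\beta,\gamma)$, $p_*$ is affine and nonnegative on the open sector $0<\gamma<\beta$. If it vanishes at one point of the sector, it vanishes on all of it. Hence $q(\xi,\alpha)=p_*(\xi;\alpha,2,1)$ is a nonzero polynomial. Moreover,
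$$q_i(\xi,\alpha)=q(\xi-\alpha e_i,\alpha)$$
is nonnegative on $\mathcal U_{\ell-1}\times\mathbb R$, and by (6) it vanishes on $\mathcal V_{\ell-1}\times\mathbb R$.

Suppose that some $q_i$ depends on $\alpha$. By nonnegativity, its degree in $\alpha$ is even, so at least $2$. Its leading coefficient in $\alpha$ is an $(\ell-1)$-certificate. Thus $\deg p\ge2+(2\ell+2)$.

Otherwise $q(\xi,\alpha)=q(\xi+\alpha e_i,0)$ for every $i$. Then $q(\xi,0)$ depends on $a_1,\dots,a_{\ell-1}$ only through their sum. Replacing this vector by the multiple of $(b_1,\dots,b_{\ell-1})$ with the same sum gives a point of $\mathcal V_{\ell-1}$. So $q(\cdot,0)=0$ and hence $q=0$, a contradiction.

**Case 2: $j\ge2$, and $p_*$ does not vanish identically at $\alpha=0$.** Fix $(\beta,\gamma)$ in the sector so that $p_*(\cdot\,;0,\beta,\gamma)\ne0$. By (5), this is an $(\ell-1)$-certificate. Its degree is at most $\deg p-j$, so $\deg p\ge2\ell+4$.

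**Case 3: $p_*$ vanishes identically at $\alpha=0$.** Since $\alpha$ takes both signs, $p_*=\alpha^2G$ with $G\ge0$ on $\mathcal U_\ell$. By continuity, $G$ also satisfies (6). Put
$$G_i(\xi,\alpha)=G(\xi-\alpha e_i;\alpha,b_i,c_i).$$
If some $G_i$ is nonzero, fixing a suitable $\alpha$ gives an $(\ell-1)$-certificate of degree at most $\deg p-2$, and we are done.

If all $G_i$ are zero, homogeneity in $(\beta,\gamma)$ shows that $G$ vanishes on $\mathcal U_\ell\cap\{\gamma b_i=\beta c_i\}$ for every $i<\ell$. By the Fact, $\prod_{i<\ell}(\gamma b_i-\beta c_i)^2$ divides $G$. Hence $\deg p\ge2+4(\ell-1)$, which is at least $2\ell+4$ because $\ell\ge3$. $\blacksquare$

### A.4 Proof of Prop. 8

*Step 1: matching moments.* We find finitely supported probability measures $\nu_0$ on $\mathcal V$ and $\nu_1$ on $\mathcal U$ whose moments agree up to degree $2D-1$, and for which $\bar f=\int f\,d\nu_1\ne0$.

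Let $\mathcal P$ be the space of polynomials of degree below $2D$, and let $\mathrm{ev}_\xi\in\mathcal P^*$ be evaluation at $\xi$. Consider the convex cone of finite sums
$$\sum_i\alpha_i\,\mathrm{ev}_{\xi_i}-\sum_j\beta_j\,\mathrm{ev}_{v_j},\qquad \alpha_i,\beta_j\ge0,\quad \xi_i\in\mathcal U,\quad v_j\in\mathcal V.$$
If this cone were not all of $\mathcal P^*$, it would lie in a half-space. There would then be a nonzero $p\in\mathcal P$ with $p\ge0$ on $\mathcal U$ and $p\le0$ on $\mathcal V$. That is a certificate of degree below $2D$. So every functional has such a representation.

Call $\sum_i\alpha_if(\xi_i)$ the *value* of a representation. Suppose that every representation of $0$ has value $0$. Then any two representations of a functional $\varphi$ have the same value, as we see by adding to each a representation of $-\varphi$. The value is therefore a linear function on $\mathcal P^*$, and so an element of $\mathcal P$. Applying it to $\mathrm{ev}_\xi$ shows that $f$ is a polynomial, contrary to assumption.

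Hence some representation of $0$ has nonzero value. Testing it on the constant polynomial gives $\sum_i\alpha_i=\sum_j\beta_j$. Normalizing its two sides gives $\nu_1$ and $\nu_0$.

*Step 2: two random populations.* Let $n\le c_1r_D$, and put $t=C_1n\varepsilon/k$ and $\pi=\min(n,k)/(2k)$. We choose $C_1$ large, then $\varepsilon_0$ and $c_1$ small, and take $k$ large.

The first stratum gets a multiple of $\mathbf 1$ with total mass $8n$. Under hypothesis $h\in\{0,1\}$, each other stratum independently gets the table $\mathbf 1$ with probability $\pi$. Otherwise it gets $t\xi$ with $\xi\sim\nu_h$. Only finitely many tables occur up to scale, so positivity holds with some $\eta_0>0$.

We observe independent Poisson counts with these masses as means. With probability above $0.99$ there are at least $n$ records. Put in random order, they are independent draws from the normalized population.

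*Step 3: the effect is large under $h=1$.* If $C_1\varepsilon\le1$, Markov's inequality bounds the total mass by $Cn$ with probability $0.99$, where $C$ does not depend on $C_1$. The sum $\sum_zf(\lambda_z)$ has mean $(k-1)(1-\pi)t\bar f$ and variance $O(kt^2)$. For large $k$, its absolute value is at least $kt|\bar f|/4$ with probability $0.99$. Taking $C_1$ large makes its ratio to the mass of $x_0$ at least $2\varepsilon$ in absolute value.

*Step 4: the data do not reveal $h$.* Let $P_h$ be the law of the counts in one random stratum, and let $\mathrm{Poi}_\lambda$ be the product Poisson law with means $\lambda$. We have $P_0\ge\pi\,\mathrm{Poi}_{\mathbf 1}$ and
$$\sum_N\frac{\mathrm{Poi}_\lambda(N)\,\mathrm{Poi}_{\lambda'}(N)}{\mathrm{Poi}_{\mathbf 1}(N)}=e^{\langle\lambda-\mathbf 1,\lambda'-\mathbf 1\rangle}.$$
With $\sigma=\nu_1-\nu_0$ and $t\le1$, this gives
$$\chi^2(P_1\|P_0)\le\frac1\pi\iint e^{\langle t\xi-\mathbf 1,\,t\xi'-\mathbf 1\rangle}\,d\sigma(\xi)\,d\sigma(\xi')\le\frac{Ct^{4D}}\pi.$$
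The last step holds because integration removes every Taylor term of degree below $2D$ in $\xi$ or in $\xi'$.

By (3), $t\le C_1c_1^{3/4}(\min(n,k)/k^2)^{1/(4D)}$. So $t\le1$, and $kt^{4D}/\pi$ is as small as we wish when $c_1$ is small. The laws of the full data then have total variation distance below $0.1$. A test as in Def. 2 would force this distance above $0.4$. $\blacksquare$

### A.5 Lower bounds in Thm. 3 for finite degrees

Every distribution satisfying positivity is generated by an SCM of Def. 1. For null distributions, we specify an SCM that meets the criterion. By (1), the cases below suffice.

*A reduction from total to indirect effects.* Given a record $(X,Z,Y^\circ)$, set $W=1$ with probability $1/4+Y^\circ/2$. Otherwise draw $W$ uniformly from the other levels. Set $Y=\mathbb 1(W=1)$. Then $g_{\rm IE}=-g^\circ_{\rm TE}/2$, and positivity is kept with a smaller constant. A Str-TE-fair distribution becomes one generated without the arrow $X\to W$, and $x$-TE-fair becomes $x$-IE-fair. Lower bounds therefore pass from Str-TE to Str-IE, and from $x$-TE to $x$-IE.

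*The term $\varepsilon^{-2}$.* Take two strata, $P(x_0)=1/2$, $P(Z=1\mid x_0)=3/4$ and $P(Z=1\mid x_1)=1/4$. Let $W$ be independent noise, $m_0=1/2$, and $m_1=1/2+2h\varepsilon\mathbb 1(Z=1)$. For $h=0$, the outcome is a coin toss and all criteria hold. For $h=\pm1$, we have $h\mu\ge\varepsilon$ for the total, direct and spurious measures. The Kullback–Leibler divergence per record is $O(\varepsilon^2)$, so order $\varepsilon^{-2}$ records are needed. This also settles bounded $k$.

For the term $r_D$ we apply Prop. 8.

*$z$-DE.* Use all tables, with $f=\sum_w(a_wc_w/b_w-d_w)$ and $\mathcal V=\{f=0\}$. The polynomial $N=f\prod_wb_w$ has degree $\ell+1$. It is linear in $d_1$ with coefficient $-\prod_wb_w$, and no $b_w$ divides it, so it is irreducible. By the Fact, certificates have degree at least $2(\ell+1)$.

*Str-TE and Str-DE.* Use tables that do not depend on $w$. The preceding argument with one level gives $D=2$, and $\mu_{\rm TE}=\mu_{\rm DE}$. In null distributions, $Y$ can be generated from $Z$ and noise alone.

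*$u$-IE.* Use the tables with $d_w=a_w/2$, the set $\mathcal V$ of (2), and
$$f=\sum_w\frac{a_wc_w}{b_w}-\frac{(\sum_wa_w)(\sum_wc_w)}{\sum_wb_w}.$$
Thm. 9 gives $D=\ell+2$. To generate a null distribution, first draw the value of $m_1(Z,W)$ from its law given $Z$, which is common to both groups, without using $X$. Then draw $W$ from $q_X(\cdot\mid Z)$ conditioned on that value. Finally set $Y=\mathbb 1(U_Y<m_X(Z,W))$ with $U_Y$ uniform. Since $m_0=1/2$, every unit has $Y_{x,W_{x_0}}=Y_{x,W_{x_1}}$ for both $x$.

*Str-SE.* Use tables that do not depend on $w$ and have $d=a/2$, where $a,b,c,d$ now denote sums over $w$. Take $\mathcal V=\{c=b/2\}$ and $f=a(c/b-1/2)$, so that $D=1$. Under the null, $Y$ is a coin toss. In general,
$$\mu_{\rm SE}=\frac{\sum_zf(\lambda_z)}{\sum_za(z)}-\frac{\sum_z(c(z)-b(z)/2)}{\sum_zb(z)}.$$
In the construction of A.4, the first term is at least $2\varepsilon$ in absolute value. The second numerator has mean zero because first moments match, and it has variance $O(kt^2)$. Its denominator is at least $4n$. So for large $k$ the second term is below $\varepsilon$ with probability $0.99$, and Step 4 applies. $\blacksquare$

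### A.6 Lower bounds for the top row and Cor. 4

*Weights.* Let $L=\lceil2\log_2k\rceil$ and $\mathcal N=\{2,3\}\cup\{1^2,\dots,L^2\}$. For $s\in\mathcal N$, put $\omega_s=\prod_{s'\in\mathcal N\setminus\{s\}}s'/(s'-s)$. Lagrange interpolation at zero gives
$$\sum_s\omega_s=1,\qquad\sum_s\omega_ss^r=0\quad(1\le r\le L+1). \tag{7}$$
The weights $\omega_2,\omega_3$ are bounded, and
$$|\omega_{i^2}|=\frac{12}{|(i^2-2)(i^2-3)|}\cdot\frac{L!^2}{(L-i)!\,(L+i)!}.$$
The last factor is at most $e^{-i^2/(2L)}$. Thus $|\omega_s|\le Cs^{-2}e^{-s/(2L)}$, and consequently
$$1\le\Lambda:=\sum_s|\omega_s|\le\sum_s|\omega_s|s\le C,\qquad\sum_s|\omega_s|s^2\le CL,\qquad\sum_s|\omega_s|s^r\le C(2L)^rr!. \tag{8}$$

*Populations.* Let $n\le c_1k/(\varepsilon L)$ and $t=C_1n\varepsilon/k$, with constants chosen in the order of A.4. Then $tL\le C_1c_1$. Let $W$ be independent noise. Each stratum has a type $\tau\in\{0,1\}$, with $m_1=\tau$ and $m_0=1/2$.

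Under $h\in\{-1,0,1\}$, each of $k-2$ light strata independently draws $(s,\tau)$ with probability
$$\frac{|\omega_s|+h(2\tau-1)\omega_s}{2\Lambda}.$$
It gives mass $t(s+1)$ to $x_0$ and mass $ts$ to $x_1$.

Add two heavy strata, one of each type. Let $F_{x\tau}$ be the total mass of group $x$ and type $\tau$. Choose the heavy masses, the same for all $h$, so that $\mathbb EF_{x\tau}=3n$ under $h=0$. By (8), they lie in $[2n,3n]$ for small $\varepsilon$. As in A.4, we observe Poisson counts.

*Effects.* By (7) and (8),
$$\mathbb EF_{x_1\tau}=3n,\qquad\mathbb EF_{x_0\tau}=3n+h(2\tau-1)\frac{(k-2)t}{2\Lambda},\qquad\operatorname{Var}F_{x\tau}\le Ckt^2L.$$
The standard deviation is $o(kt)$ as $k\to\infty$. Also
$$\mu_{\rm TE}=\mu_{\rm DE}=P(\tau=1\mid x_0)-\tfrac12,\qquad\mu_{\rm SE}=P(\tau=1\mid x_0)-P(\tau=1\mid x_1).$$
With probability $0.99$, each therefore equals $(h+o(1))C_1\varepsilon/(12\Lambda)$. For $h=\pm1$ and large $C_1$, this gives $h\mu\ge\varepsilon$.

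*Indistinguishability.* A light stratum reveals $\tau$ only if it contains an $x_1$-record. Count patterns with no such record have the same probability for every $h$. For $i$ records from $x_0$, $j\ge1$ records from $x_1$, and a given type, the probabilities under $h=\pm1$ and $h=0$ differ by
$$\frac1{2\Lambda}\Big|\sum_s\omega_s\phi_{ij}(ts)\Big|,\qquad \phi_{ij}(b)=e^{-2b-t}\frac{(b+t)^ib^j}{i!\,j!}.$$
We have $\phi_{ij}(0)=0$. The absolute values of the coefficients of $b^r$, summed over $i$ and $j$, are at most the coefficient of $b^r$ in $e^{4b}$. By (7) and (8), the total variation distance for one stratum is at most
$$C\sum_{r\ge L+2}(8tL)^r\le C2^{-L}\qquad\text{when } tL\le1/16.$$
Over all strata it is at most $C/k$. Comparing $h=1$ with $h=-1$, and using the reduction and the two-stratum example of A.5, proves Cor. 4.

*Making the null exact.* When $C_1\varepsilon\le1$, we have $kt^2L\le C_1c_1n$. So under $h=0$, for small $c_1$, all four $F_{x\tau}$ are within $\sqrt n/200$ of $3n$ with probability $0.99$. Condition on this event, and adjust the heavy masses so that every $F_{x\tau}$ equals $3n$.

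Poisson laws with means $u$ and $v$ are at total variation distance at most $|\sqrt u-\sqrt v|$. The law of the data therefore changes by at most $0.03$. Now **$\tau$ is a fair coin independent of $X$**. Hence $P(y_{x'}\mid x)=1/2$ for all $x,x'$, and the total, direct and spurious criteria of the top row hold exactly. The reduction in A.5 gives the indirect criterion. This completes the proof of Thm. 3. $\blacksquare$

### A.7 Proofs of Thm. 10, Thm. 11 and the Remark

*Thm. 10.* In the group $x_0$, the forbidden effect has the same formula as $\mu_{\rm IE}$ with strata $(z,w_1)$ and mediator $W_2$. Its unit-level criterion makes the corresponding $g_{\rm IE}(z,w_1)$ vanish. Its structural criterion makes the Str-IE witnesses vanish, for either the finest or the coarsest partition. So A.2 gives the structural, unit-level and $x$-specific upper bounds. Taking $W_1$ to be independent noise gives the matching lower bounds.

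For the $z$-specific criterion, use one seat for $x_0$, one for each $(x_1,w_1,w_2)$, and one for each $(x_1,w_1)$. The score is the outcome of the record matching the $x_0$-record on both mediators, minus the outcome of the record matching it on $W_1$. This panel has size $\ell_1\ell_2+\ell_1+1$.

For the lower bound, let $b_{w_1\cdot}$ and $c_{w_1\cdot}$ denote sums over $w_2$, and take
$$f=\sum_wa_w\Big(\frac{c_w}{b_w}-\frac{c_{w_1\cdot}}{b_{w_1\cdot}}\Big),\qquad N=f\prod_wb_w\prod_{w_1}b_{w_1\cdot}.$$
The polynomial $N$ has degree $\ell_1\ell_2+\ell_1+1$ and is linear in $a$. The coefficient of $a_w$ is the irreducible quadric $c_wb_{w_1\cdot}-b_wc_{w_1\cdot}$, times all denominators except $b_w$ and $b_{w_1\cdot}$. Quadrics for different $w_1$ involve different variables, so these coefficients have no common factor. Thus $N$ is irreducible, and the Fact and Prop. 8 apply with $\mathcal V=\{f=0\}$. $\blacksquare$

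*Thm. 11.* The tests for $v'$-DE and for the top row in A.2 need only overlap, so they give the upper bounds. The Str-DE instance of A.5, with no mediator, gives the lower bound in part 1.

For part 2, use the construction of A.6 with $K$ labels. Under its exact null, we may draw the type $\tau$ independently of $X$, then draw the label given $(\tau,X)$, and generate $Y$ from $(X,\tau)$ and noise.

Read the label as a mediator, with no confounder. Then $\mu_{\rm IE}=P(\tau=1\mid x_0)-P(\tau=1\mid x_1)$, which is the quantity controlled in A.6. The null model is $u$-IE-fair when $W$ is a single variable. It is Str-IE-fair when $W$ is the cluster consisting of $\tau$ and the label.

Finally, read this cluster as the confounder, and generate the label from $\tau$ and $U_0$. The only back-door path is $X\leftrightarrow\text{label}\leftarrow\tau\to Y$, which is blocked at the label. The null model is therefore Str-SE-fair. $\blacksquare$

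*The sharper null.* Given $z$, the events that $W$ responds to $X$ and that $Y$ responds to $W$ are independent. Under the sharper null they are disjoint, so one has probability zero. Hence the functions
$$h_w(z)=(q_0-q_1)(w\mid z)\,[m_1(z,w)-m_1(z,1)]$$
vanish. They sum to $g_{\rm IE}$ and have panels of size $4$, which gives the upper bound. For $\ell=2$, the $u$-IE null models of A.5 satisfy the sharper null. Splitting the second level into $\ell-1$ levels with independent noise extends this lower bound to every $\ell$. $\blacksquare$

## References

Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D., and White, P. (2013). Testing closeness of discrete distributions. *Journal of the ACM* 60(1).

Cai, T. T., and Low, M. G. (2004). An adaptation theory for nonparametric confidence intervals. *Annals of Statistics* 32(5).

Canonne, C. L., Diakonikolas, I., Kane, D. M., and Stewart, A. (2018). Testing conditional independence of discrete distributions. *STOC*. arXiv:1711.11560.

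Chan, S.-O., Diakonikolas, I., Valiant, G., and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. *SODA*.

Diakonikolas, I., and Kane, D. M. (2016). A new approach for testing properties of discrete distributions. *FOCS*.

Miles, C. H. (2023). On the causal interpretation of randomised interventional indirect effects. *Journal of the Royal Statistical Society B* 85(4). arXiv:2203.00245.

Plečko, D., and Bareinboim, E. (2022). Causal fairness analysis. arXiv:2207.11385.

Tan, J., and Syrgkanis, V. (2026). CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

Wu, Y., and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47(2).

Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

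Zhang, J., and Bareinboim, E. (2018). Fairness in decision-making: The causal explanation formula. *AAAI*.
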